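# Which Gaussian Mixtures Share a Learning Curve

Claude

*Autonomous unpublished manuscript*

## Abstract

A prior over tasks determines the learning curve of the Bayes-optimal learner. The MMSE conjecture asserts the converse for Gaussian noise: the curve determines the prior up to rigid motions. On the real line this was recently disproved in general and proved for finitely supported priors, which leaves open the case of multivariate Gaussian mixtures. We show that the converse fails for Gaussian mixtures in every dimension $d\ge3$ and with any number $k\ge2$ of components. For two components we determine what the curve retains, under a mild condition on the covariances. It retains exactly the mixture weights, one determinant and one rational function. As a result, a generic mixture with a common mean shares its curve with exactly $2^{(d-1)(d-2)/2}$ non-congruent two-component mixtures, itself included. Any nonzero difference between the two means reduces this number to one. The proof continues the curve analytically to negative noise variances and reads the invariants from its branch points.

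## 1 Introduction

A Bayes-optimal learner receives noisy examples from a task drawn from a known prior. Its average error, as a function of the number of examples, is its *learning curve* (Viering & Loog, 2023). Such learners are a standard idealization of in-context learning (Xie et al., 2022). In the Gaussian location model, the same function gives the smallest denoising loss that a diffusion model can reach at each noise level (Kingma et al., 2021; Kong et al., 2023).

Rigid motions of the prior do not change the curve. Guo et al. (2011) conjectured that on the real line **the curve loses nothing else**. Lara Benitez (2026) disproved this conjecture, and also proved it for finitely supported priors. One may therefore hope that it holds for the finitely parametrized priors used in learning theory, and first of all for Gaussian mixtures. We ask: *Does the learning curve determine a Gaussian mixture prior in $\mathbb R^d$? If it does not, what does it determine, and how many priors share one curve?*

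**A Spectral Invariant.** Consider a mixture of two Gaussians with covariances $A$ and $B$ whose means differ by $v$. We attach to it the two functions
$$D(\beta,t)=\det\big((1-\beta)A+\beta B+tI\big),\qquad R(\beta,t)=v^\top\big((1-\beta)A+\beta B+tI\big)^{-1}v .$$
The weights, $D$ and $R$ determine the learning curve. Our main theorem is the converse: the curve, a function of one variable, determines the weights and both functions of two variables. It holds whenever $B-A$ has a nonzero singular value of odd multiplicity.

**Analysis.** We express the curve through a contour integral over $\beta$ and move the noise variance $t$ through the upper half-plane to the negative axis. There the contour is pinched at the solutions of $D(n,t)=0$ with $n$ an integer. If two mixtures have the same curve, the resulting branch points must match. A parity argument rules out cancellation between them, and an integrality argument identifies the index $n$.

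**Two Consequences.** Call two priors *twins* if they have the same curve and are not related by a rigid motion.

- **Twins exist from dimension three on, and they can be counted.** We give explicit twins with any number of components for $d\ge3$, and continuous families for $d\ge6$. A generic two-component mixture with a common mean belongs to a family of exactly $2^{(d-1)(d-2)/2}$.
- **Distinct means restore uniqueness.** For generic covariances, a two-component mixture with $v\ne0$ has no two-component twin, however small $v$ is.

## 2 Related Work

**The MMSE Conjecture.** Guo et al. (2005) related the minimum mean-square error (MMSE) in Gaussian noise to the derivative of mutual information, and Guo et al. (2011) posed the conjecture. Ledoux (2016) expressed the derivatives at zero signal-to-noise ratio through cumulants and obtained uniqueness among moment-determinate laws with nonnegative cumulants. Mansanarez et al. (2024) extended this method to further symmetric laws.

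The closest work is that of Lara Benitez (2026). He constructs two purely atomic scalar laws with the same curve, together with Gaussian smoothings of them. He also proves that a finitely supported scalar law is determined among compactly supported laws, so the two atomic laws cannot both be finitely supported. All of these uniqueness and non-uniqueness results are scalar. To our knowledge, the literature contains no twins that are finite Gaussian mixtures, and no classification or count of twins.

**Determinantal Representations.** Helton & Vinnikov (2007) proved that every hyperbolic ternary form is the determinant of a definite symmetric matrix pencil. Such representations were parametrized by Vinnikov (1993), and the count we use is stated by Plaumann et al. (2012). The idea that the adjugate matrix fixes a representation goes back to Dixon (1902), and we use a version of it in Appendix D. Our contribution is to show that equality of learning curves reduces exactly to this algebraic problem.

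**Others.** Mellin–Barnes integrals and the Gaussian formula for the coefficient of Chernoff (1952) are classical. So is the study of singularities through pinched contours (Eden et al., 1966).

## 3 Task Priors and Learning Curves

### 3.1 Data Generative Model

**Assumption 1 (Gaussian Location Tasks).** Fix $\sigma>0$ and a prior $\mu$ on $\mathbb R^d$ with finite second moment.

(a) A task $\theta$ is drawn from $\mu$.

(b) The examples are $y_i=\theta+\sigma\xi_i$, where the $\xi_i\sim\mathcal N(0,I)$ are independent of each other and of $\theta$.

The *learning curve* of $\mu$ is the sequence
$$\mathrm{Risk}_n(\mu)=\mathbb E\big\|\theta-\mathbb E[\theta\mid y_1,\dots,y_n]\big\|^2,\qquad n\ge1.$$
Two priors are *congruent* if a map $x\mapsto Ux+c$ with $U$ orthogonal takes one to the other. Twins are non-congruent priors with the same learning curve.

### 3.2 Bayes Risk and Entropy

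Let $h_\mu(t)$ be the differential entropy of $\theta+\sqrt t\,\xi_1$. Let $\mathrm{mmse}_\mu(t)$ be the smallest mean squared error in estimating $\theta$ from this vector. Sufficiency of the sample mean and the identity of Guo et al. (2005) give
$$\mathrm{Risk}_n(\mu)=\mathrm{mmse}_\mu(\sigma^2/n),\qquad \mathrm{mmse}_\mu(t)=d\,t-2t^2h_\mu'(t).\tag{1}$$
So priors with the same entropy function have the same learning curve for every $\sigma$, and the same optimal denoising loss at every noise level.

### 3.3 Gaussian Mixture Priors

A *two-component mixture* is a prior
$$\mu=p\,\mathcal N(a,A)+q\,\mathcal N(b,B),\qquad 0<p<1,\quad q=1-p,$$
with distinct components and positive definite $A$ and $B$. We write
$$v=a-b,\qquad E=B-A,\qquad S(\beta)=A+\beta E,$$
$$D(\beta,t)=\det(S(\beta)+tI),\qquad R(\beta,t)=v^\top(S(\beta)+tI)^{-1}v.$$
A tilde marks the corresponding objects of a second mixture $\tilde\mu$ on $\mathbb R^d$.

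A finite Gaussian mixture determines its weights and components up to their order (Yakowitz & Spragins, 1968). *Swapping* the two components replaces $p$ by $q$ and $\beta$ by $1-\beta$.

**Assumption 2 (Odd Singular Value).** Some nonzero singular value of $B-A$ has odd multiplicity.

This holds if $B-A$ has odd rank or has a simple nonzero singular value. In particular it holds outside a proper algebraic set of pairs $(A,B)$.

## 4 Entropy and the Spectral Invariant

Section 4.1 computes the entropy from $(p,D,R)$. Section 4.2 describes its singularities, and Section 4.3 recovers $(p,D,R)$ from them.

### 4.1 Closed-Form Expression of the Entropy

Define
$$\kappa(\beta)=\frac{\pi\,p^\beta q^{1-\beta}}{\beta(1-\beta)\sin\pi\beta},\qquad
C(\beta,t)=\frac{D(0,t)^{(1-\beta)/2}D(1,t)^{\beta/2}}{D(\beta,t)^{1/2}}\exp\Big(\frac{\beta(\beta-1)}2R(\beta,t)\Big).$$
Powers of $D$ are defined through the sum of the principal logarithms of the eigenvalues of $S(\beta)+tI$. We use this convention when all eigenvalues have positive real part or all have positive imaginary part. Elsewhere we continue analytically.

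**Lemma 4.1 (Entropy of a Two-Component Mixture).** *For $t>0$,*
$$h_\mu(t)=\frac d2\log(2\pi e)-p\log p-q\log q+\frac p2\log D(0,t)+\frac q2\log D(1,t)-K(t),\tag{2}$$
*where*
$$K(t)=\frac1{2\pi i}\int_{1/2-i\infty}^{1/2+i\infty}\kappa(\beta)\,C(\beta,t)\,d\beta.\tag{3}$$
*Moreover, $h_\mu$ extends holomorphically to a neighborhood of $[0,\infty)$.* The proof is in Appendix A.

The term $K(t)$ is the conditional entropy of the component label given the noisy observation.

**Corollary 4.2.** *If two two-component mixtures satisfy $\mathrm{Risk}_n(\mu)=\mathrm{Risk}_n(\tilde\mu)$ for infinitely many $n$, then $h_\mu=h_{\tilde\mu}$.*

*Proof.* By (1), the zeros of $h_\mu'-h_{\tilde\mu}'$ accumulate at $0$. By Lemma 4.1, $h_\mu-h_{\tilde\mu}$ is therefore constant. Both entropies equal $\frac d2\log(2\pi et)+o(1)$ as $t\to\infty$, so the constant is zero. ∎

### 4.2 Singularities at Negative Noise Variance

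**Lemma 4.3 (Continuation to the Negative Axis).** *For every two-component mixture there are a number $T>\max(\|A\|,\|B\|)$ and constants $c_n$, $n\in\mathbb Z\setminus\{0,1\}$, with*
$$|c_n|=\frac{p^nq^{1-n}}{n(n-1)},$$
*such that the following holds. The function $K$ continues holomorphically from $(T,\infty)$ to $\{|t|>T,\ \operatorname{Im}t>0\}$. For each real $t_0<-T$, the function*
$$K(t)-\sum_{n\in\mathbb Z:\ D(n,t_0)=0}c_n\,C(n,t)$$
*extends holomorphically from there to a disc centered at $t_0$.* The proof is in Appendix B.

The sum is finite and omits $n=0,1$, because $D(\cdot,t_0)$ is a polynomial that is nonzero at $0$ and $1$.

### 4.3 What the Learning Curve Determines

**Theorem 4.4 (Complete Invariant).** *Let $\mu$ and $\tilde\mu$ be two-component mixtures on $\mathbb R^d$, and let $\mu$ satisfy Assumption 2. The following are equivalent.*

*(i) $\mathrm{Risk}_n(\mu)=\mathrm{Risk}_n(\tilde\mu)$ for infinitely many $n$.*

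*(ii) $h_\mu(t)=h_{\tilde\mu}(t)$ for all $t>0$.*

*(iii) After possibly swapping the components of $\tilde\mu$, we have $p=\tilde p$, $D=\tilde D$ and $R=\tilde R$.*

Lemma 4.1 gives (iii)⇒(ii). Equation (1) and Corollary 4.2 give (i)⇔(ii). The implication (ii)⇒(iii) is proved in Appendix C. Assumption 2 is not imposed on $\tilde\mu$.

## 5 Twin Priors

### 5.1 Twins with Any Number of Components

**Theorem 5.1 (Existence of Twins).** *Let $k\ge2$, and fix positive weights $p_1,\dots,p_k$ with sum one. For every $d\ge3$ there are two centered $k$-component Gaussian mixtures on $\mathbb R^d$ with these weights that are twins. For every $d\ge6$ there is a continuous one-parameter family of such mixtures, any two of which are twins.*

*Proof.* Fix distinct $\beta_1,\dots,\beta_k\in[0,1]$. To a pair $(A,E)$ with $A$ and $A+E$ positive definite, associate the mixture $\sum_jp_j\mathcal N(0,A+\beta_jE)$.

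Suppose two pairs have $D=\tilde D$, and fix $t>0$. The symmetric matrix $F=(A+tI)^{-1/2}E(A+tI)^{-1/2}$ satisfies $\det(I+\beta F)=D(\beta,t)/D(0,t)$. Hence $\tilde F=VFV^\top$ for some orthogonal $V$. The matrix
$$G=(\tilde A+tI)^{1/2}\,V\,(A+tI)^{-1/2}$$
has $|\det G|=1$, and $G(S(\beta)+tI)G^\top=\tilde S(\beta)+tI$ for every $\beta$. So $G$ maps one noisy mixture to the other and preserves volume. The entropy functions are therefore equal, and so are the learning curves.

Now take
$$E=\tilde E=\begin{pmatrix}-1&0&0\\0&0&0\\0&0&1\end{pmatrix},\qquad
A=\begin{pmatrix}3&1&0\\1&3&1\\0&1&3\end{pmatrix},\qquad
\tilde A=\begin{pmatrix}3&0&\sqrt2\\0&3&0\\\sqrt2&0&3\end{pmatrix}.$$
With $u=t+3$, both determinants equal $u(u^2-\beta^2-2)$. All covariances are positive definite, since their eigenvalues are $3$ and $3\pm\sqrt{\beta^2+2}$.

For a mixture with covariances $\Sigma_j$, the number $\sum_{i,j}\|\Sigma_i\Sigma_j-\Sigma_j\Sigma_i\|_F^2$ is invariant under congruence. Here it equals $\|AE-EA\|_F^2\sum_{i,j}(\beta_i-\beta_j)^2$. The first factor is $4$ for $A$ and $16$ for $\tilde A$, so the mixtures are twins.

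For the family, let $s\in[0,\pi/2]$ and
$$H_s=\begin{pmatrix}3&\cos s&i\sqrt2\sin s\\ \cos s&3&\cos s\\ -i\sqrt2\sin s&\cos s&3\end{pmatrix}.$$
Again $\det(H_s+\beta E+tI)=u(u^2-\beta^2-2)$. Regard the Hermitian matrices $H_s$ and $E$ as symmetric operators on $\mathbb C^3=\mathbb R^6$. This squares the determinant, so $D$ does not depend on $s$. The squared norm of the commutator is $8+24\sin^2s$, which is strictly increasing in $s$.

For larger $d$, append an identity block to $A$ and a zero block to $E$. ∎

**Remark 5.2.** In the three-dimensional example, the middle coordinate of $\tilde\mu$ is Gaussian and independent of the other two. The covariances of $\mu$ have no common eigenvector, so no rotation of $\mu$ has such a coordinate. The learning curve does not detect this difference.

### 5.2 The Exact Number of Twins

Call a real form $f(x,y,t)$ of degree $d$ *hyperbolic* if $f(0,0,1)=1$ and $f(x,y,\cdot)$ has only real roots for all real $x,y$. We use the following published result.

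**Fact 5.3 (Vinnikov, 1993; Helton & Vinnikov, 2007; Plaumann et al., 2012).** *Let $d\ge3$. Every hyperbolic form $f$ of degree $d$ outside a proper algebraic set can be written as $f=\det(xA+yE+tI)$ with $A$ and $E$ real symmetric. Up to simultaneous orthogonal conjugation, there are exactly $2^{(d-1)(d-2)/2}$ such pairs $(A,E)$.*

**Theorem 5.4 (Number of Priors with a Given Curve).** *For each $d\ge3$ there is a proper algebraic set of pairs $(A,B)$ outside which the following holds for all $p$, $a$ and $b$. The two-component mixtures with the same learning curve as $p\,\mathcal N(a,A)+q\,\mathcal N(b,B)$ form*

*(a) exactly $2^{(d-1)(d-2)/2}$ congruence classes if $a=b$;*

*(b) exactly one congruence class if $a\ne b$.*

*Proof.* The hyperbolic forms have nonempty interior among forms with $f(0,0,1)=1$. By Fact 5.3, the image of $(A,B)\mapsto f=\det(xA+yE+tI)$ therefore contains an open set. So the preimage of a proper algebraic set is proper. Outside a proper algebraic set of pairs we may thus assume that Fact 5.3 applies to $f$, that the projective curve $f=0$ is smooth, that Assumption 2 holds, and that $\operatorname{tr}A\ne\operatorname{tr}B$.

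Let $a=b$, so that $R=0$. By Theorem 4.4, the mixtures with the same curve are exactly those that can be ordered so that $\tilde p=p$, $\tilde v=0$ and $\det(x\tilde A+y\tilde E+tI)=f$. Every representation of $f$ gives such a mixture, because $\tilde A$ and $\tilde A+\tilde E$ have the same eigenvalues as $A$ and $B$.

A congruence between two of these mixtures cannot exchange the components, since their covariances have different traces. So two of them are congruent exactly when their pairs $(\tilde A,\tilde E)$ are orthogonally conjugate. Fact 5.3 gives (a). Part (b) follows from Theorem 6.1 below. ∎

## 6 Priors Determined by Their Curves

**Theorem 6.1 (Uniqueness).** *Let $\mu$ be a two-component mixture that satisfies Assumption 2. Suppose that one of the following holds.*

*(a) $d\le2$.*

*(b) $v\neq0$, and $\det(xA+yE+tI)=0$ is a smooth complex projective curve.*

*Then every two-component mixture with the same risk as $\mu$ at infinitely many sample sizes is congruent to $\mu$.* The proof is in Appendix D.

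By Theorems 5.4(a) and 6.1(a), three is the smallest dimension in which a mixture satisfying Assumption 2 can have a two-component twin. By Theorem 6.1, in every dimension almost every two-component mixture is determined within its class.

## 7 Conclusion

The Bayes-optimal learning curve does not determine a Gaussian mixture prior once $d\ge3$. For two components and under Assumption 2, it determines exactly the triple $(p,D,R)$. For generic covariances this leaves $2^{(d-1)(d-2)/2}$ possible priors when the means coincide, and one otherwise.

Three cases remain outside our results. (i) The classification needs Assumption 2, which excludes equal covariances among other pairs. (ii) For three or more components we construct twins but do not classify them. (iii) The uniqueness statements compare a mixture with other two-component mixtures, not with arbitrary priors.

## A Derivation of the Entropy (Lemma 4.1)

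For $z>0$, Mellin inversion gives
$$\log(1+z)=\frac1{2\pi i}\int_{1/2-i\infty}^{1/2+i\infty}\frac{\pi z^\beta}{\beta\sin\pi\beta}\,d\beta .$$
Apply this to $z=x/y$. Apply it also to $z=y/x$, substituting $1-\beta$ for $\beta$. For $x,y>0$ we obtain
$$(x+y)\log(x+y)-x\log x-y\log y=\frac1{2\pi i}\int_{1/2-i\infty}^{1/2+i\infty}\frac{\pi x^\beta y^{1-\beta}}{\beta(1-\beta)\sin\pi\beta}\,d\beta.\tag{4}$$

Let $P$ and $Q$ be the densities of $\mathcal N(a,A+tI)$ and $\mathcal N(b,B+tI)$. Completing the square gives $\int P^\beta Q^{1-\beta}=C(\beta,t)$ for $0<\beta<1$. Both sides are holomorphic on $0<\operatorname{Re}\beta<1$, so they agree on that strip.

Put $x=pP$ and $y=qQ$ in (4) and integrate over $\mathbb R^d$. Fubini's theorem applies because $|P^\beta Q^{1-\beta}|=\sqrt{PQ}$ on the contour. Inserting the entropies of $P$ and $Q$ gives (2).

For the last claim, let $t$ be complex and close to some $t_1\ge0$, and let $\beta=\frac12+i\eta$. The symmetric matrix $S(\beta)+tI$ has real part $S(\frac12)+(\operatorname{Re}t)I$, which is positive definite. Hence $|D(\beta,t)|$ is bounded below uniformly in $\eta$, and $\operatorname{Re}R(\beta,t)\ge0$.

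Since $\beta(\beta-1)=-\frac14-\eta^2$, the exponential factor in $C$ has modulus at most one. Since $\log D(0,t)$ and $\log D(1,t)$ are nearly real, $C(\beta,t)=O(e^{|\eta|})$. Finally $\kappa(\beta)=O(e^{-\pi|\eta|})$, so (3) converges uniformly near $t_1$. ∎

## B Continuation to the Negative Axis (Lemma 4.3)

Split (3) at $\beta=\frac12$. Swapping the components exchanges the two halves of the integral. So it suffices to prove the lemma for the lower half $K_-$, with the sum restricted to $n\ge2$. The upper half then supplies the terms with $n\le-1$.

Write $\beta=\frac12+re^{i\omega}$, $\varphi=\arg t$ and $S_*=S(\frac12)$. Throughout, $|t|>T$ and $T$ is large.

### B.1 Zero-Free Sectors

A complex symmetric matrix with positive definite imaginary part is invertible. Since $E$ is real,
$$\operatorname{Im}\big[e^{-i\omega}(S(\beta)+tI)\big]=-\sin\omega\,S_*+|t|\sin(\varphi-\omega)\,I.\tag{5}$$
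This is positive definite when $0\le\varphi<\pi$ and $\varphi-\pi<\omega<0$.

If $t=-\tau+i\delta$ with $\tau>\|S_*\|$, then (5) equals $\sin\omega\,(\tau I-S_*)+\delta\cos\omega\,I$. This is positive definite when $\delta>0$ and $0\le\omega\le\pi/2$. For $\omega=\pi/2$ it is positive definite for every real $\delta$.

In each of these cases $D(\beta,t)\neq0$ for all $r\ge0$.

### B.2 Decay for Large $\beta$

Write vectors and matrices in blocks, with index $1$ for the range of $E$ and index $0$ for its kernel. Either block may be empty. Put
$$W=(A_{00}+tI)^{-1}=t^{-1}I+O(|t|^{-2}),\qquad Z=\beta E_{11}+A_{11}+tI-A_{10}WA_{01}.$$
The Schur complement $Z$ equals $\beta E_{11}+O(|t|)$. So there is a constant $\Lambda$ such that $D(\beta,t)\ne0$ whenever $r\ge\Lambda|t|$. In that region,
$$R=v_0^\top Wv_0+z^\top Z^{-1}z,\qquad z=v_1-A_{10}Wv_0,\qquad Z^{-1}=\beta^{-1}E_{11}^{-1}+O(|t|/r^2).$$
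Along a ray $r\to\infty$, the factor $D(\beta,t)^{-1/2}$ stays bounded. Also $\log D(1,t)-\log D(0,t)=O(1/|t|)$. We now choose a direction $\omega(t)\in(-\pi,0)$ in which $\kappa C$ decays.

*Case $v_0=0$.* Away from the real axis,
$$|\kappa C|\le\exp\big(\operatorname{Re}(\gamma\beta)-\pi|\operatorname{Im}\beta|+O(1)\big),\qquad \gamma=\log(p/q)+\tfrac12v_1^\top E_{11}^{-1}v_1+O(1/|t|).$$
Here $|\operatorname{Im}\gamma|<1$ for large $T$. We take $\omega(t)=-\pi/2$.

*Case $v_0\ne0$.* Away from the real axis,
$$|\kappa C|\le\exp\big(\tfrac12\operatorname{Re}(\beta^2\,v_0^\top Wv_0)+O(r)\big),\qquad \arg(v_0^\top Wv_0)=-\varphi+O(1/|t|).$$
We take $\omega(t)=-\pi/2+3\varphi/8$. Then $2\omega(t)-\varphi\in[-5\pi/4,-\pi]$ for $0\le\varphi\le\pi$, so the quadratic term is negative and of order $r^2$.

In both cases $\kappa C$ decays at least exponentially in the direction $\omega(t)$. The decay is uniform under small changes of $t$ and of the direction, including at $\varphi=0$ and $\varphi=\pi$.

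### B.3 Moving the Contour

Let $0\le\varphi<\pi$. Choose $\omega_1\in(\varphi-\pi,0)$ and an integer $L>2\Lambda|t|$. Let $\Gamma(\omega_1)$ be the path formed by

1. the segment $0\le r\le L$ at angle $\omega_1$;
2. the arc $r=L$ from angle $\omega_1$ to angle $\omega(t)$;
3. the ray $r\ge L$ at angle $\omega(t)$.

Continue $C$ along this path from $\beta=\frac12$. Apart from its starting point, the path lies in the simply connected region
$$\{\varphi-\pi<\omega<0\}\ \cup\ \{r>\Lambda|t|,\ -\pi<\omega<0\},$$
where $\kappa C$ is holomorphic in $\beta$.

By Cauchy's theorem and Section B.2, the integral $-\frac1{2\pi i}\int_{\Gamma(\omega_1)}\kappa C\,d\beta$ does not depend on $\omega_1$, on $L$, or on small changes of the final direction. One fixed path serves for all nearby $t$, so the integral is holomorphic in $t$. For $t>T$, the choice $\omega_1=-\pi/2$ gives $K_-(t)$. This is the required continuation.

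Now fix $t_0<-T$. Let $t$ lie in a small disc around $t_0$, and keep $L$ and the final direction fixed on this disc. For $\operatorname{Im}t>0$, Section B.1 shows that $D(\cdot,t)$ has no zero in the sector $\{r\le L,\ \omega_1\le\omega\le\pi/2\}$. So we may replace $\Gamma(\omega_1)$ by $\Gamma(\pi/2)$, at the cost of the residues of $\kappa C$ at $\beta=1,\dots,L$.

The path $\Gamma(\pi/2)$ avoids the zeros of $D(\cdot,t)$ for every $t$ in the disc, so its integral is holomorphic on the whole disc. After shrinking the disc, the same holds for the residue at each $n$ with $D(n,t_0)\ne0$, which includes $n=1$. At $n\ge2$ the pole of $\kappa$ is simple, and the residue of $\kappa C$ is
$$\frac{(-1)^np^nq^{1-n}}{n(1-n)}\,C(n,t).$$
The branch of $C$ here is obtained by continuation along real $\beta$, where all eigenvalues of $S(\beta)+tI$ have positive imaginary part. It is therefore the branch fixed in Section 4.1. ∎

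## C Recovering the Invariant (Theorem 4.4)

Assume $h_\mu=h_{\tilde\mu}$. By Assumption 2, after swapping the components of $\mu$ if necessary, there is $\lambda>0$ such that $\lambda$ has odd multiplicity as an eigenvalue of $E$, while $-\lambda$ has even multiplicity, possibly zero. Take $T$ large enough for Lemma 4.3 to apply to both mixtures. For $n\in\mathbb Z$ put
$$O_n=\{t\in\mathbb R:\ |t|>T\text{ and }D(n,\cdot)\text{ vanishes to odd order at }t\}.$$

### C.1 Matching Branch Points

Let $t_0$ be real with $|t_0|>T$. Continuing $C(n,\cdot)$ once around $t_0$ multiplies it by $-1$ if $t_0\in O_n$, and leaves it unchanged otherwise.

Let $t_0<-T$. By (2), $K-\tilde K$ is a constant plus a linear combination of $\log D(0,t)$, $\log D(1,t)$, $\log\tilde D(0,t)$ and $\log\tilde D(1,t)$. So it is holomorphic near $t_0$. By Lemma 4.3, the function
$$\sum_{D(n,t_0)=0}c_nC(n,\cdot)-\sum_{\tilde D(m,t_0)=0}\tilde c_m\tilde C(m,\cdot)$$
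is unchanged by continuation around $t_0$. The terms that change sign must therefore add up to zero:
$$\sum_{n:\ t_0\in O_n}c_nC(n,\cdot)=\sum_{m:\ t_0\in\tilde O_m}\tilde c_m\tilde C(m,\cdot).$$

This finite identity holds on the whole upper half-plane. Continue it around another real point $t_1$ with $|t_1|>T$, then add and subtract. The identity splits into one for the terms whose sets contain $t_1$ and one for the remaining terms. Finitely many such steps show that, for every set $O$ containing a negative number,
$$\sum_{n:\ O_n=O}c_nC(n,\cdot)=\sum_{m:\ \tilde O_m=O}\tilde c_m\tilde C(m,\cdot).\tag{6}$$

### C.2 Each Side Has One Term

By Rellich's theorem (Kato, 1966, Chapter II, §6), the eigenvalues of $E+xA$ are given near $x=0$ by real-analytic functions $f_j(x)$. For small $x\ne0$ these take distinct values and have constant multiplicities $k_j$. They satisfy $|f_j(x)-f_j(0)|\le\|A\|\,|x|$.

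For large $|n|$, the eigenvalues of $S(n)$ are the numbers $nf_j(1/n)$. Those with $f_j(0)=0$ have modulus at most $\|A\|<T$. Hence
$$O_n=\{-nf_j(1/n):j\in J\},\qquad J=\{j:\ k_j\text{ is odd and }f_j(0)\ne0\}.\tag{7}$$
The same description holds for $\tilde\mu$.

For a nonempty finite set $O$ of nonzero reals, let $\nu(O)$ be the counting measure of $O$ rescaled so that its largest modulus is one. For any mixture with $J\ne\emptyset$, (7) has two consequences.

- The largest modulus in $O_n$ is eventually strictly increasing in $|n|$, separately for positive and for negative $n$.
- The measures $\nu(O_n)$ converge weakly as $n\to+\infty$ and as $n\to-\infty$, and the two limits are reflections of each other.

For $\mu$, the number of $j\in J$ with $f_j(0)=\lambda$ is odd, and the number with $f_j(0)=-\lambda$ is even. So $O_n$ contains a number $-\lambda n+O(1)$, and the limit of $\nu(O_n)$ as $n\to+\infty$ is not symmetric.

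We claim that for large $n>0$, at most one integer $m$ has $\tilde O_m=O_n$. Any such $m$ satisfies $|m|\to\infty$ as $n\to\infty$, because $\tilde O_m$ contains $-\lambda n+O(1)$. Two such integers cannot have the same sign, by the first consequence. If two of opposite signs existed for infinitely many $n$, the second consequence would make the limit of $\nu(O_n)$ symmetric. This proves the claim.

The same argument with $\mu$ in place of $\tilde\mu$ shows that $n$ is the only index of $\mu$ with the set $O_n$. So for $O=O_n$, the left side of (6) is a single nonzero term. Therefore, for every large $n>0$ there is an integer $m=m(n)$ with
$$c_nC(n,\cdot)=\tilde c_m\tilde C(m,\cdot).\tag{8}$$
Also $\tilde E\ne0$, since $\tilde O_m$ is nonempty.

### C.3 Identifying the Index

Expanding the logarithms of the determinants as $t\to\infty$ in the upper half-plane gives
$$\log C(n,t)=\begin{cases}\dfrac{n(n-1)\|v\|^2}{2t}+O(|t|^{-2}),&v\ne0,\\[3mm] \dfrac{n(n-1)\operatorname{tr}E^2}{4t^2}+O(|t|^{-3}),&v=0.\end{cases}$$
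In particular $C(n,t)\to1$. So (8) gives $c_n=\tilde c_m$ and $C(n,\cdot)=\tilde C(m,\cdot)$. Comparing leading terms gives
$$m(m-1)=\rho\,n(n-1)$$
for a constant $\rho>0$ that does not depend on $n$.

Thus $\psi(n)=\sqrt{4\rho\,n(n-1)+1}=|2m-1|$ is an integer for all large $n$. Its second difference $\psi(n+1)-2\psi(n)+\psi(n-1)$ is then an integer too. It equals
$$\psi''(x)=\frac{4\rho(1-\rho)}{\psi(x)^3}$$
at some $x\in(n-1,n+1)$. If $\rho\ne1$, this is nonzero and tends to zero, which is impossible. So $\rho=1$, and $m\in\{n,1-n\}$.

After swapping the components of $\tilde\mu$ if necessary, $m=n$ for all $n$ in an infinite set $\mathcal I$ of large integers. The equality $|c_n|=|\tilde c_n|$ reads $p^n(1-p)^{1-n}=\tilde p^{\,n}(1-\tilde p)^{1-n}$. The left side is strictly increasing in $p$, so $p=\tilde p$.

### C.4 Identifying $R$ and $D$

Let $n\in\mathcal I$. Squaring $C(n,\cdot)=\tilde C(n,\cdot)$ shows that $\exp\big(n(n-1)(R(n,t)-\tilde R(n,t))\big)$ is rational in $t$. The exponential of a rational function is rational only if that function is constant. Here the constant is zero, as we see by letting $t\to\infty$. Since $\mathcal I$ is infinite, $R=\tilde R$.

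Put $g_\beta(t)=D(\beta,t)/\tilde D(\beta,t)$. What remains of the squared identity is
$$g_n=g_0\,(g_1/g_0)^n\qquad(n\in\mathcal I).$$
Each $g_n$ has degree at most $d$ as a rational function, so $g_1/g_0$ must be constant. It tends to $1$ at infinity, so it equals $1$. Hence $D(\beta,t)=g_0(t)\tilde D(\beta,t)$ for $\beta\in\mathcal I$, and then for all $\beta$.

The factor $g_0$ cancels in the definition of $C$. So $C=\tilde C$ on the contour of (3), and $K=\tilde K$. Now (2) gives
$$0=h_\mu(t)-h_{\tilde\mu}(t)=\tfrac12\log g_0(t)\qquad(t>0).$$
Therefore $g_0=1$ and $D=\tilde D$. ∎

## D Proof of Theorem 6.1

By Theorem 4.4 we may assume that $p=\tilde p$, $D=\tilde D$ and $R=\tilde R$. Put
$$M=xA+yE+tI,\qquad f=\det M,\qquad w=\operatorname{adj}(M)\,v,\qquad N=v^\top w.$$
The forms $f$ and $N$ are the homogenizations of $D$ and $DR$, in degrees $d$ and $d-1$. So $f=\tilde f$ and $N=\tilde N$. It suffices to find an orthogonal $U$ with
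$$UM=\tilde MU,\qquad Uv=\tilde v,\tag{9}$$
because then $\theta\mapsto U(\theta-b)+\tilde b$ takes $\mu$ to $\tilde\mu$.

### D.1 Dimension at Most Two

The case $d=1$ is immediate. For $d=2$, the forms $f$ and $N$ determine
$$\det(xA+yE+z\,vv^\top+tI)=f+zN .$$
For a symmetric $2\times2$ matrix $X$ with traceless part $X^\circ$,
$$\det(X+tI)=\big(t+\tfrac12\operatorname{tr}X\big)^2-\tfrac12\|X^\circ\|_F^2 .$$
So $f$ and $N$ determine the traces of $A$, $E$ and $vv^\top$, and the Gram matrix of their traceless parts.

Traceless symmetric $2\times2$ matrices form a plane, and every linear isometry of this plane is conjugation by an orthogonal matrix. So some orthogonal $U$ conjugates $(A,E,vv^\top)$ to $(\tilde A,\tilde E,\tilde v\tilde v^\top)$. Replacing $U$ by $-U$ if necessary gives (9).

### D.2 Distinct Means

Since the curve $f=0$ is smooth, $f$ is irreducible and the ring $\mathcal A=\mathbb C[x,y,t]/(f)$ is an integrally closed domain. Indeed, it is the coordinate ring of a surface in $\mathbb C^3$ whose only possible singular point is the origin (Hartshorne, 1977, Proposition II.8.23). The form $N$ has degree $d-1$, and its coefficient of $t^{d-1}$ is $\|v\|^2\ne0$. So $N\ne0$ in $\mathcal A$.

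Over the fraction field of $\mathcal A$, the symmetric matrix $\operatorname{adj}M$ has rank at most one. Hence
$$ww^\top=N\operatorname{adj}M,\qquad \tilde w\tilde w^\top=N\operatorname{adj}\tilde M .$$
The matrix $Y=\tilde ww^\top/N$ therefore satisfies
$$Y_{ij}^2=(\operatorname{adj}\tilde M)_{ii}\,(\operatorname{adj}M)_{jj}\in\mathcal A .$$
Since $\mathcal A$ is integrally closed, $Y_{ij}\in\mathcal A$. So $Y$ is represented by a matrix of forms of degree $d-1$ with $NY\equiv\tilde ww^\top \pmod f$. Taking real parts of the coefficients, we may assume that these forms are real.

From $Mw=fv$ and $\tilde M\tilde w=f\tilde v$ we get $\tilde MY\equiv0$ and $YM\equiv0\pmod f$. Both products have degree $d$, so each is $f$ times a constant matrix. Comparing coefficients of $t^d$ gives
$$\tilde MY=fU=YM,$$
where $U$ is the coefficient of $t^{d-1}$ in $Y$. Thus $fUM=\tilde MYM=f\tilde MU$, and $UM=\tilde MU$.

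We also have $Yv\equiv\tilde w$ and $Y^\top\tilde v\equiv w\pmod f$. These congruences have degree less than $d$, so they are equalities. Their coefficients of $t^{d-1}$ give $Uv=\tilde v$ and $U^\top\tilde v=v$.

Finally, $UM=\tilde MU$ and its transpose show that $U^\top U$ commutes with $A$ and $E$. Its fixed subspace is therefore invariant under both matrices, and it contains $v\neq0$. A nonzero proper invariant subspace would factor $f$. So $U^\top U=I$, and (9) holds. ∎
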